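# A SHORT PROOF OF THE ORACLE PROPERTY OF SCAD-PENALIZED MAXIMUM LIKELIHOOD IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Kwon and Kim (2012) gave moment conditions under which the oracle maximum likelihood estimator (MLE) is, with probability tending to one, a local maximizer of the log-likelihood with the smoothly clipped absolute deviation (SCAD) penalty. They also gave a concavity condition under which it is the global maximizer. We give a short, self-contained proof of both theorems under the original conditions. At the oracle MLE, the score of an irrelevant parameter equals its residual after projection on the relevant scores. This identity yields one moment bound, and one application of Markov's inequality then supplies what both theorems need. The identity also removes a term of the original proof that need not vanish under the stated conditions.

*Key words and phrases:* Efficient score, high dimension, maximum likelihood estimator, oracle property, SCAD, variable selection.

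## 1. Introduction

Penalized likelihood selects variables and estimates their effects in a single optimization. Its natural benchmark is the oracle MLE, which is computed as if the irrelevant parameters were known to be zero. The SCAD penalty of Fan and Li (2001) is linear near the origin and constant far from it, so the penalized log-likelihood can have a maximum exactly at this benchmark.

Fan and Li (2001) established the oracle property in fixed dimension, and Fan and Peng (2004) in slowly growing dimension. Kim, Choi, and Oh (2008) treated least squares with more parameters than observations. Kwon and Kim (2012) considered general smooth likelihoods whose derivatives have only finitely many moments, and their two theorems are our subject. We know of no other proof of these theorems, as the related results rest on different assumptions. Fan and Lv (2011) work with generalized linear models with exponential tails. The general theorems of Fan, Xue, and Zou (2014) and Loh and Wainwright (2017) assume a bound on the irrelevant scores, which is then checked model by model. Gauss and Nagler (2026) cover general estimating equations, but their lower bound on the tuning parameter has a factor that can grow with the number of relevant parameters.

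In this paper, we derive both theorems from one estimate: outside an event of vanishing probability, every coordinate of the score at the oracle MLE has $2k$th moment $O(n^k)$. The original proof uses three tail bounds, an auxiliary objective with its Karush-Kuhn-Tucker (KKT) conditions, and a decomposition into four probabilities, two of which are split again. We need none of these, and the only tool we add is Pythagoras' theorem. The shorter route also closes a gap, since one of the four probabilities can tend to one.

The ingredients are classical. The projected score is that of Neyman (1959). Ning and Liu (2017) use it for high-dimensional testing and note that it agrees with the ordinary score at a constrained MLE. The residual projection plays the same role in Kim, Choi, and Oh (2008). Our deterministic argument for a local maximum follows Lemma 1 of Fan and Li (2001) and Theorem 1 of Fan and Lv (2011). The use of Rosenthal's and Minkowski's inequalities for the Taylor remainder, and the coordinatewise comparison for the global maximum, come from Kwon and Kim (2012). Our contribution is the moment bound and the proof built on it.

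Section 2 recalls the penalty and the oracle MLE. Sections 3 and 4 state the local and global theorems. Section 5 compares the two proofs on an example, and Section 6 contains concluding remarks. The proofs are in the Appendix.

## 2. Review of the SCAD Penalty and the Oracle MLE

For each $n$, let $z_1,\dots,z_n$ be independent with common density $f(z,\theta^*)$, where $\theta^*$ lies in an open set $\Theta\subset\mathbb R^p$. The nonzero coordinates of $\theta^*$ are the first $q\ge1$. The model, $p$, $q$, and the tuning parameter $\lambda>0$ may depend on $n$, and we omit this subscript. Put

$$
L(\theta)=\sum_{i=1}^n\log f(z_i,\theta),\qquad S(\theta)=\nabla L(\theta),\qquad Q(\theta)=L(\theta)-n\sum_{j=1}^pJ(\theta_j),
$$

where, for a fixed $a>2$, the SCAD penalty is

$$
J(t)=\int_0^{|t|}\min\Big\{\lambda,\frac{(a\lambda-x)_+}{a-1}\Big\}\,dx .
$$

Thus $J$ is nonnegative and $\lambda$-Lipschitz, equals $\lambda|t|$ for $|t|\le\lambda$, and is constant for $|t|\ge a\lambda$.

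Let $V=\{\theta\in\mathbb R^p:\theta_j=0\text{ for }j>q\}$, and let $\|\cdot\|$ be the Euclidean norm. As in Kwon and Kim (2012), an *oracle MLE* is any estimator $\hat\theta^o\in V$ that is, with probability tending to one, a local maximizer of $L$ on $V\cap\Theta$, and that satisfies

$$
\|\hat\theta^o-\theta^*\|=O_p\big(\sqrt{q/n}\big). \tag{2.1}
$$

The rate (2.1) is part of the definition. For completeness, we show at the end of the Appendix that such an estimator exists.

## 3. Local Optimality of the Oracle MLE

Write $s=\nabla\log f(z_1,\theta^*)$ and $I=E(ss^T)$, with expectations taken under $\theta^*$. The following are the conditions of Kwon and Kim (2012). The positive constants $M_1,M_2,\dots$ do not depend on $n$.

Condition **A1.** For constants $0<5c_1<c_2\le1$, we have $q=O(n^{c_1})$ and $\min_{j\le q}|\theta_j^*|\ge M_1n^{-(1-c_2)/2}$.

Condition **A2.** $Es=0$ and $E\nabla^2\log f(z_1,\theta^*)=-I$.

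Condition **A3.** The eigenvalues of the leading $q\times q$ block of $I$ lie between $M_2$ and $M_3$.

Condition **A4.** On a sufficiently large open set $B\subset\Theta$ containing $\theta^*$, for almost every $z$, the third derivatives of $\log f(z,\cdot)$ exist and satisfy $|\partial_l\partial_m\partial_h\log f(z,\theta)|\le U_{lmh}(z)$ for all $l,m,h\le p$.

Condition **A5.** For some integer $k\ge1$ and all $l,m,h\le p$,

$$
Es_l^{2k}<M_4,\qquad E\{\partial_l\partial_m\log f(z_1,\theta^*)\}^{2k}<M_5,\qquad EU_{lmh}(z_1)^{2k}<M_6 .
$$

**Remark 1.** We read "sufficiently large" in the usual way: for each fixed $K$, the set $B$ eventually contains the points of $V$ within $K\sqrt{q/n}$ of $\theta^*$. The theorems use only the consequence that the segment from $\theta^*$ to $\hat\theta^o$ lies in $B$ with probability tending to one. The Taylor expansion in the original proof needs this too.

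**Theorem 1.** *Assume* **A1**–**A5**, *$\lambda=o(n^{-(1-c_2+c_1)/2})$, and $p/(\sqrt n\lambda)^{2k}\to0$. Then*

$$
\mathrm{pr}\big(\hat\theta^o\text{ is a local maximizer of }Q\big)\to1 .
$$

The main task is to bound $S_j(\hat\theta^o)$ for $j>q$. An expansion about $\theta^*$ produces the term $-nI(\hat\theta^o-\theta^*)$, and (2.1) does not control its coordinates well enough. However, the first $q$ coordinates of $S(\hat\theta^o)$ are zero, so we may subtract any combination of them from $S_j(\hat\theta^o)$ before expanding. We choose the combination that cancels this term.

## 4. Global Optimality of the Oracle MLE

The global result of Kwon and Kim (2012) uses one more condition.

Condition **A6.** For all large $n$, there is a convex open set $\Omega\subset\Theta$, containing $\theta^*$ and $\hat\theta^o$, on which the smallest eigenvalue of $-\nabla^2L(\theta)/(2n)$ exceeds $M_7$.

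**Theorem 2.** *Assume* **A6** *and the hypotheses of Theorem 1. Then*

$$
\mathrm{pr}\big(\hat\theta^o\text{ is the unique global maximizer of }Q\text{ on }\Omega\big)\to1 .
$$

It is enough that **A6** hold with probability tending to one. The constant $M_7$ may be arbitrarily small, so $Q$ need not be concave.

## 5. An Example

The original proof of Theorem 1 requires, in our notation, that

$$
\mathbf P_3=\mathrm{pr}\Big(\max_{j>q}\|E\nabla_1S_j(\theta^*)\|\,\|\hat\theta^o-\theta^*\|>\frac{n\lambda}{4}\Big)\to0,
$$

where $\nabla_1$ is the gradient in the first $q$ coordinates. There the first norm is bounded by $M_5\sqrt q$. Since $S_j$ is a sum of $n$ terms, a factor $n$ is missing. The following example shows that no other estimate of $\mathbf P_3$ can repair this step.

Let $p=n$, $q=\lfloor n^{1/6}\rfloor$, and $z_i\sim N(\theta^*,\Gamma^{-1})$ with $\theta_j^*=1$ for $j\le q$. The known matrix $\Gamma$ has unit diagonal, entries $1/2$ at $(1,q+1)$ and $(q+1,1)$, and zeros elsewhere. Then **A1**–**A6** hold with $c_1=1/6$, $c_2=1$, and $k=13$, and $\lambda=n^{-11/24}$ satisfies both requirements of Theorem 1.

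Here $S(\theta)=n\Gamma(\bar z-\theta)$, so $S(\theta^*)\sim N(0,n\Gamma)$ and $\hat\theta^o_j-\theta^*_j=S_j(\theta^*)/n$ for $j\le q$. Hence $n\|\hat\theta^o-\theta^*\|^2\sim\chi_q^2$. The maximum in $\mathbf P_3$ equals $n/2$, and therefore

$$
\mathbf P_3=\mathrm{pr}\big(\chi^2_q>n^{1/12}/4\big)\to1 .
$$

The score itself is small, because

$$
S_{q+1}(\hat\theta^o)=S_{q+1}(\theta^*)-\tfrac12S_1(\theta^*)\sim N(0,3n/4).
$$

The middle expression is the projected score used in our proof.

## 6. Concluding Remarks

The proof does not use $M_3$. From **A1** and the upper bound on $\lambda$, it uses only that $q^5=o(n)$ and $\lambda+\sqrt{q/n}=o(\min_{j\le q}|\theta^*_j|)$.

It also gives the extension to exponential tails that Kwon and Kim (2012) mention without proof. Suppose the variables in **A5** have $L^{2k}$ norms at most $Kk$ for a fixed $K$ and every $k$. The constant in (A.1) is linear in $k$, so the bound of Lemma A.1 becomes $Ck^2\sqrt n$ with $C$ free of $k$. Taking $k=\lceil\log(2p)\rceil$ in (A.6) shows that $\log^2(2p)=o(\sqrt n\lambda)$ can replace $p/(\sqrt n\lambda)^{2k}\to0$. This allows $p=O(\exp(n^{c_3}))$ for any $0<c_3<(c_2-c_1)/4$.

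## Appendix

For a random variable $X$, write $\|X\|_m=(E|X|^m)^{1/m}$. The letter $C$ denotes constants depending only on $k$ and $M_2,\dots,M_6$. By **A1**, $q^5=o(n)$, and we take $n$ large enough that $q^5\le n$.

We use two standard inequalities. For independent, identically distributed, centered $\xi_i$, and arbitrary $X_m$,

$$
\Big\|\sum_{i=1}^n\xi_i\Big\|_{2k}\le3k\max\big(n^{1/2}\|\xi_1\|_2,\ n^{1/4}\|\xi_1\|_{2k}\big), \tag{A.1}
$$

$$
\big\|(X_1^2+\dots+X_N^2)^{1/2}\big\|_{2k}\le\sqrt N\max_m\|X_m\|_{2k}. \tag{A.2}
$$

The first is a form of Rosenthal's (1970) inequality, whose standard proof is recalled at the end. The second is Minkowski's inequality in $L^k$.

**Lemma A.1.** *Under* **A1**–**A5**, *there are events $G$ with $\mathrm{pr}(G)\to1$ such that $\|S_j(\hat\theta^o)1_G\|_{2k}\le C\sqrt n$ for all $j>q$.*

**Proof of Lemma A.1.** Put $r=n^{-1/4}q^{-3/4}$. Let $D$ be the set of $u\in V$ such that $\|u\|\le r$ and the segment from $\theta^*$ to $\theta^*+u$ lies in $B$. Let $G$ be the event that $\hat\theta^o-\theta^*\in D$ and $\hat\theta^o$ is a local maximizer of $L$ on $V\cap\Theta$. Since $r/\sqrt{q/n}=(n/q^5)^{1/4}\to\infty$, (2.1) and **A4** give $\mathrm{pr}(G)\to1$.

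Let $\Delta=\nabla^2L(\theta^*)+nI$ and $T_{lmh}=\sum_iU_{lmh}(z_i)$. By Taylor's theorem and the Cauchy-Schwarz inequality, for $u\in D$,

$$
S(\theta^*+u)=S(\theta^*)-nIu+R(u), \tag{A.3}
$$

where, for every $l\le p$,

$$
|R_l(u)|\le W_l:=r\Big(\sum_{m\le q}\Delta_{lm}^2\Big)^{1/2}+r^2\Big(\sum_{m,h\le q}T_{lmh}^2\Big)^{1/2}.
$$

We have $\|\Delta_{lm}\|_{2k}\le C\sqrt n$ by **A2**, **A5**, and (A.1), and $\|T_{lmh}\|_{2k}\le Cn$ by **A5**. Hence (A.2) gives

$$
\|W_l\|_{2k}\le C\big(r\sqrt{nq}+r^2nq\big)\le C\sqrt{n/q}. \tag{A.4}
$$

Fix $j>q$. Let $\sum_{l\le q}b_ls_l$ be the $L^2$ projection of $s_j$ on the span of $s_1,\dots,s_q$. The residual is $v^Ts$, where $v=e_j-\sum_{l\le q}b_le_l$ and the $e_l$ are the coordinate vectors. Orthogonality says that $v^TIu=0$ for all $u\in V$. By Pythagoras' theorem and **A3**,

$$
\|v^Ts\|_2^2+M_2\|b\|^2\le Es_j^2\le C .
$$

Thus $\|v^Ts\|_2\le C$ and $\sum_l|v_l|\le1+\sqrt q\|b\|\le C\sqrt q$. The latter gives $\|v^Ts\|_{2k}\le C\sqrt q\le Cn^{1/4}$, so $\|v^TS(\theta^*)\|_{2k}\le C\sqrt n$ by (A.1).

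On $G$ we have $S_l(\hat\theta^o)=0$ for $l\le q$, and so (A.3) yields

$$
S_j(\hat\theta^o)=v^TS(\hat\theta^o)=v^TS(\theta^*)+v^TR(\hat\theta^o-\theta^*). \tag{A.5}
$$

Therefore, by (A.4),

$$
\|S_j(\hat\theta^o)1_G\|_{2k}\le\|v^TS(\theta^*)\|_{2k}+\sum_l|v_l|\,\|W_l\|_{2k}\le C\sqrt n. \qquad\square
$$

**Proof of Theorem 1.** For each $\varepsilon>0$, Lemma A.1 and Markov's inequality give

$$
\mathrm{pr}\Big(\max_{j>q}|S_j(\hat\theta^o)|\ge\varepsilon n\lambda\Big)\le\mathrm{pr}(G^c)+p\Big(\frac{C}{\varepsilon\sqrt n\lambda}\Big)^{2k}\to0 . \tag{A.6}
$$

By **A1**, both $\lambda$ and $\sqrt{q/n}$ are $o(\min_{j\le q}|\theta_j^*|)$. In view of (2.1), for each fixed $\varepsilon>0$, with probability tending to one $G$ occurs and

$$
\max_{j>q}|S_j(\hat\theta^o)|<\varepsilon n\lambda,\qquad\min_{j\le q}|\hat\theta^o_j|>(a+1/\varepsilon)\lambda . \tag{A.7}
$$

Work on this event with $\varepsilon=1$. By continuity, there is a ball $N\subset B$ centered at $\hat\theta^o$ on which $|\theta_j|>a\lambda$ for $j\le q$, while $|\theta_j|<\lambda$ and $|S_j(\theta)|<n\lambda$ for $j>q$. Shrink it so that $L\le L(\hat\theta^o)$ on $N\cap V$. For $\theta\in N$, the orthogonal projection $\theta'$ of $\theta$ on $V$ also lies in $N$. By the mean value theorem,

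$$
L(\theta)-L(\hat\theta^o)\le L(\theta)-L(\theta')\le n\lambda\sum_{j>q}|\theta_j|=n\sum_{j=1}^p\{J(\theta_j)-J(\hat\theta_j^o)\}.
$$

That is, $Q(\theta)\le Q(\hat\theta^o)$. $\square$

**Proof of Theorem 2.** Work on the event that $G$ and (A.7) hold with $\varepsilon=\min(M_7,1)$. For $\theta\in\Omega$ and $d=\theta-\hat\theta^o$, Taylor's theorem and **A6** give $Q(\theta)-Q(\hat\theta^o)\le n\sum_jw_j$, where

$$
w_j=S_j(\hat\theta^o)d_j/n-\varepsilon d_j^2+J(\hat\theta^o_j)-J(\theta_j).
$$

Since $w_j=0$ when $d_j=0$, it suffices to show that $w_j<0$ when $d_j\ne0$.

If $j\le q$, then $S_j(\hat\theta^o)=0$. Either $|\theta_j|\ge a\lambda$ and the two penalties cancel, or $|d_j|>\lambda/\varepsilon$ and their difference is at most $\lambda|d_j|<\varepsilon d_j^2$.

If $j>q$, then $\hat\theta_j^o=0$ and $\theta_j=d_j$. We have $J(d_j)=\lambda|d_j|$ when $|d_j|\le\lambda$, and $d_j^2>\lambda|d_j|$ otherwise. In both cases,

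$$
J(d_j)+\varepsilon d_j^2\ge\varepsilon\lambda|d_j|>S_j(\hat\theta^o)d_j/n. \qquad\square
$$

The two remaining arguments are standard. They cover facts that the original proof quotes from the literature.

**Proof of (A.1).** We may scale so that the maximum in (A.1) is $1$. Then $nE\xi_1^2\le1$ and, if $k\ge2$, $nE\xi_1^{2k}\le n^{1-k/2}\le1$. For $2\le m\le2k$, the bound $|x|^m\le x^2+x^{2k}$ now gives $nE|\xi_1|^m\le2$.

Expand $E(\sum_i\xi_i)^{2k}$ and group the terms by the partition of the $2k$ factors according to equal indices. A partition with a singleton contributes zero. Any other has at most $k$ blocks and contributes at most $2^k$. There are at most $(2k)^{2k}$ partitions, and $2^k(2k)^{2k}\le(3k)^{2k}$. $\square$

**Existence of an oracle MLE.** The bounds (A.3) and (A.4) do not involve $\hat\theta^o$. By Remark 1, we can choose $\rho\le r$ with $\rho/\sqrt{q/n}\to\infty$ and $\{u\in V:\|u\|\le\rho\}\subset D$. Let $u$ maximize $L(\theta^*+u)$ over this ball. Then $t=1$ maximizes $L(\theta^*+tu)$ on $[0,1]$, so $u^TS(\theta^*+u)\ge0$. By (A.3), (A.4), **A3**, and $ES_l(\theta^*)^2\le Cn$,

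$$
nM_2\|u\|\le\Big\{\sum_{l\le q}\big(|S_l(\theta^*)|+W_l\big)^2\Big\}^{1/2}=O_p(\sqrt{nq}).
$$

Thus $\theta^*+u$ satisfies (2.1). With probability tending to one $\|u\|<\rho$, and then $\theta^*+u$ is a local maximizer of $L$ on $V\cap\Theta$. $\square$
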